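\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\operatorname{\mathbf{Var}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\al}{\alpha}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Hs}{\mathcal{H}_s}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Fluctuations of the resolvent traces of the spherical tensor model with any number of factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the matrices
$$M=\sum_{\al=1}^m\tau_\al Y_\al Y_\al^\top,\qquad Y_\al=\y_\al^{(1)}\otimes\dots\otimes\y_\al^{(k)},$$
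where the $\y_\al^{(i)}$ are independent and uniform on the unit spheres of $\R^{n_i}$, $n_i\ge2$. We assume that $N=n_1\cdots n_k\to\infty$, that $m/N\to c\in(0,\infty)$, and that the empirical law of the non-random real weights $\tau_\al$ converges weakly to a probability measure. We find all limit laws of the centered resolvent trace on $\C\setminus\R$, divided by the square root of $\kappa=\prod_i 3n_i/(n_i+2)$. The limit is Gaussian if $k\to\infty$, even when all $n_i=2$, and if $k$ is fixed and all $n_i\to\infty$. If $k$ and some of the dimensions are fixed, an explicit term of chi-square type appears. For weights with bounded second moments the results extend to test functions in the Sobolev space $\Hs$, $s>5/2$. The case of two factors of equal dimension, bounded weights and large $\Im z$ was treated in \cite{DK:24}.
\end{abstract}

\section{Introduction: Model and Main Results}

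Let $k\ge1$ and $n_1,\dots,n_k\ge2$ be integers and put $N=n_1\cdots n_k$. We are interested in the $N\times N$ matrix
\begin{equation}\label{M}
M=\sum_{\al=1}^m\tau_\al Y_\al Y_\al^\top,\qquad Y_\al=\y_\al^{(1)}\otimes\dots\otimes\y_\al^{(k)},
\end{equation}
where the $\tau_\al$ are non-random real numbers and the vectors $\y_\al^{(i)}\sim U(S^{n_i-1})$ are independent. All parameters, including $k$, may vary along the sequence of matrices under consideration. Let $\sigma_m$ be the normalized counting measure of $\tau_1,\dots,\tau_m$. If $m/N\to c$ and $\sigma_m\to\sigma$, the limiting spectrum is described by the Marchenko--Pastur equation
\begin{equation}\label{MP}
z=-\frac1{f(z)}+c\int\frac{\tau\,d\sigma(\tau)}{1+\tau f(z)},\qquad \Im z\ne0 .
\end{equation}
Exactly one Stieltjes transform $f$ of a probability measure solves (\ref{MP}) \cite{MP:67,PS:11}. Convergence of the spectrum of tensor models was proved for fixed $k$ in \cite{AHH:12,Ly:18}. The case where $k$ grows together with the dimension of the factors is studied in \cite{Ly:18,CYY:22,Yu:24,Yu:26a,Yu:26b}.

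Our subject is the fluctuations of
$$\gamma(z)=\Tr(M-z)^{-1}$$
and of the linear statistics $\Tr\varphi(M)$. We write $\xi^\circ=\xi-\E\xi$. For $k=1$ the central limit theorem (CLT) is due to Gu\'edon, Lytova, Pajor and Pastur \cite{GLPP:13}; see \cite{BS:04} for vectors with independent coordinates and \cite{YZ:26} for a recent abstract framework for dependent ones. For $k=2$ and $n_1=n_2=n$, Lytova \cite{Ly:18} proved a CLT for $n^{-1/2}(\Tr\varphi(M))^\circ$ for a class of isotropic factors and for $\varphi$ in
$$\Hs=\Big\{\varphi:\ \|\varphi\|_{\Hs}^2=\int(1+|t|)^{2s}|\widehat\varphi(t)|^2dt<\infty\Big\},\qquad s>5/2 .$$
For spherical factors her limit is zero, and \cite[Remark 1.10]{Ly:18} gives the bound $O(n^{k-2})$ for the variance. For two spherical factors and unit weights, Dembczak-Ko{\l}odziejczyk and Lytova \cite{DKL:23} showed that $\V\gamma(z)=O(1)$ and computed the limiting covariance. The closest result to ours is \cite[Theorem 1.1]{DK:24}. It asserts that $\gamma^\circ(z)$ is asymptotically Gaussian when $k=2$, $n_1=n_2=n$, $\Im z$ is large enough, the weights are nonnegative and bounded, and $\sigma_m-\sigma$ is $O(n^{-2})$ in total variation. We do not know of an earlier determination of the fluctuations of (\ref{M}) for any $k\ge3$.

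Here we treat all $k$ and all dimensions, under the following assumption only.

\medskip\noindent
\textbf{Condition A.} $N\to\infty$, $m/N\to c\in(0,\infty)$, and $\sigma_m$ converges weakly to a probability measure $\sigma$ on $\R$.

\medskip
The answer is expressed through
\begin{equation}\label{a}
\kappa=\prod_{i=1}^k\frac{3n_i}{n_i+2},\qquad
a(z_1,z_2)=c\int\frac{\tau^2f(z_1)f(z_2)\,d\sigma(\tau)}{(1+\tau f(z_1))(1+\tau f(z_2))}.
\end{equation}
Note that $(3/2)^k\le\kappa\le3^k$. The imaginary part of (\ref{MP}) gives $a(z,\bar z)=1-|f(z)|^2\Im z/\Im f(z)$, so
\begin{equation}\label{a<1}
|a(z_1,z_2)|^2\le a(z_1,\bar z_1)\,a(z_2,\bar z_2)<1 .
\end{equation}
By a \emph{Gaussian function with covariance} $C$ we mean a random analytic function $\mathcal G$ on $\C\setminus\R$ whose real and imaginary parts are jointly Gaussian and centered, with $\mathcal G(\bar z)=\overline{\mathcal G(z)}$ and $\E\,\mathcal G(z_1)\mathcal G(z_2)=C(z_1,z_2)$. Convergence in distribution of random analytic functions refers to the locally uniform topology on $\C\setminus\R$.

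\begin{thm}\label{main}
Let $M$ be given by (\ref{M}) and let Condition A hold.

(i) Let $k\to\infty$, with arbitrary $n_i\ge2$. Then $\kappa^{-1/2}\gamma^\circ$ converges in distribution to the Gaussian function with covariance
$$\frac12\,\frac{\partial^2}{\partial z_1\partial z_2}\,a(z_1,z_2)^2 .$$

(ii) Let $k$ and $n_1,\dots,n_r$ be fixed, where $0\le r<k$, and let $n_{r+1},\dots,n_k\to\infty$ at arbitrary rates. Let $1=\lambda_0>\lambda_1\ge\lambda_2\ge\dots$ be the finite list in which every $I\subset\{1,\dots,r\}$ contributes $\prod_{i\in I}\frac{(n_i-1)(n_i+2)}2$ copies of $\prod_{i\in I}\frac2{n_i+2}$, and put
\begin{equation}\label{Phi}
\Phi(x)=\sum_{j\ge0}\Big(-2\log(1-\lambda_jx)-2\lambda_jx+\frac{3^{k-r}-3}{2}\lambda_j^2x^2\Big).
\end{equation}
Then $\gamma^\circ$ converges in distribution to
\begin{equation}\label{limit}
\mathcal G(z)+\frac12\,\frac{d}{dz}\sum_{j\ge1}\frac{\lambda_j\big(\zeta_j(z)^2-a(z,z)\big)}{1-\lambda_ja(z,z)} .
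\end{equation}
Here $\mathcal G,\zeta_1,\zeta_2,\dots$ are independent Gaussian functions, $\mathcal G$ has covariance $\partial_{z_1}\partial_{z_2}\Phi(a(z_1,z_2))$, and each $\zeta_j$ has covariance $a$. For $r=0$ the sum in (\ref{limit}) is empty.

(iii) Let $\sigma\ne\delta_0$ and fix $z\in\C\setminus\R$. The variables $\kappa^{-1/2}\gamma^\circ(z)$ are tight and none of their subsequential limits is constant. All these limits are Gaussian if and only if $k+\min_in_i\to\infty$.
\end{thm}

After reordering the factors, every sequence with $N\to\infty$ has a subsequence as in (i) or (ii). So the theorem lists all possible limits. Our second result concerns general test functions.

\begin{thm}\label{test}
Let $\varphi\in\Hs$ be real, $s>5/2$.

(i) For all $m,k,n_1,\dots,n_k$ and all real weights,
$$\V\Tr\varphi(M)\le C_s\,\kappa\,\Big(\frac1N\sum_\al\tau_\al^2\Big)^2\|\varphi\|_{\Hs}^2,$$
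where $C_s$ depends only on $s$.

(ii) In the setting of Theorem \ref{main} (i) or (ii), let $\Gamma$ be the limit of $\kappa^{-1/2}\gamma^\circ$, and assume that $\int\tau^2d\sigma_m$ is bounded. Then the map $(\,\cdot-z)^{-1}\mapsto\Gamma(z)$ has a unique continuous linear extension $\varphi\mapsto\Gamma[\varphi]$ from $\Hs$ to $L^2$, and $\kappa^{-1/2}(\Tr\varphi(M))^\circ\to\Gamma[\varphi]$ in distribution.

(iii) Assume in addition to (ii) that $\sigma=\delta_1$, and let $\varphi_p=\frac2\pi\int_0^\pi\varphi(1+c+2\sqrt c\cos\theta)\cos p\theta\,d\theta$. If $k\to\infty$, then $\Gamma[\varphi]$ is centered Gaussian with variance $\varphi_2^2/2$. If $k$ is fixed and all $n_i\to\infty$, then $(\Tr\varphi(M))^\circ$ converges to the centered Gaussian law with variance
$$\frac12\sum_{p\ge2}p\,\varphi_p^2+\frac{3^k-3}2\,\varphi_2^2 .$$
\end{thm}

\begin{rem}
(i) By (\ref{MP}), $1-a(z_1,z_2)=f(z_1)f(z_2)\Delta z/\Delta f$, where $\Delta z=z_1-z_2$ and $\Delta f=f(z_1)-f(z_2)$. So for $r=0$ the covariance in Theorem \ref{main} (ii) is
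$$\frac{\partial^2}{\partial z_1\partial z_2}\Big(2\log\frac{\Delta f}{\Delta z}+2f(z_1)f(z_2)\frac{\Delta z}{\Delta f}+\frac{3^k-3}2\,a(z_1,z_2)^2\Big).$$
For $k=2$ this agrees with \cite{DK:24} when $\sigma$ is a point mass. For other $\sigma$ it corrects the last term printed there, which has the integral of a square in place of the square of an integral. As a check, the parameters $(c,\,p\delta_1+(1-p)\delta_0)$ and $(pc,\,\delta_1)$ describe the same matrices, and only the square of the integral takes the same value for both.

(ii) For fixed $k$ and weights with bounded second moments, Theorem \ref{test} (i) replaces the bound $O(n^{k-2})$ by $O(1)$. The source of $\kappa$ is visible in the identity $\V\Tr M^2=2(\kappa-1)N^{-2}\sum_{\al\ne\beta}\tau_\al^2\tau_\beta^2$.

(iii) If $k\to\infty$, $\sigma=\delta_1$ and $\varphi_2=0$, the limit in Theorem \ref{test} is zero. We do not determine the smaller scale of such statistics.
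\end{rem}

The difficulty of the model is that $\V(HY_\al,Y_\al)$ can be of order $1/\min n_i$ for a matrix $H$ of norm one, so it need not even tend to zero. In \cite{DKL:23,DK:24} the leading terms are shown to cancel for $k=2$ by expanding partial traces of the resolvent. We use symmetry instead: a spectral statistic has no first order terms in its Hoeffding decomposition \cite{Ho:48,ES:81}, and it can therefore be analysed by removing two vectors at a time. The martingale scheme for the CLT is that of \cite{BS:04}, and the passage to $\Hs$ through the Poisson kernel adapts an idea from \cite{Sh:11}. The alternative between Gaussian and chi-square limits is familiar for degenerate $U$-statistics, see \cite{Ha:84}. Section 2 contains the estimates, and Sections 3 and 4 contain the proofs of the two theorems.

\section{Notations and preliminary results}

We write $(x,x')=\sum_jx_jx_j'$, without conjugation. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_p$ is the Schatten norm. Logarithms and arguments are principal. The vectors $Y,Y'$ are copies of $Y_1$, independent of each other and of all matrices. Put
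$$\delta=\frac\kappa N=\prod_{i=1}^k\frac3{n_i+2}.$$
Each factor is at most $3/4$, and $k+\max n_i\to\infty$ when $N\to\infty$. Hence $\delta\to0$.

The spectral parameters range over a compact set $K\subset\C\setminus\R$, and $\eta=|\Im z|$. Constants in $\lesssim$ may depend on $K$ and on the sequence $(m/N,\sigma_m)$. When we assume $|\tau_\al|\le T$ they may depend on $T$, and in the setting of Theorem \ref{main} (ii) on $k,n_1,\dots,n_r$. Estimates are uniform in the indices of the vectors.

Let $J$ be the map $H\mapsto\sqrt N(HY,Y)$ from complex $N\times N$ matrices with the norm $\|\cdot\|_2$ to $L^2$ of the product of the spheres.

\begin{lem}\label{l:mom}
For non-random $v\in\C^N$ and $H\in\C^{N\times N}$,
\begin{align*}
&(i)\quad \E|(v,Y)|^2=\frac{\|v\|^2}N,\qquad \E|(v,Y)|^4\le\frac\delta N\|v\|^4,\qquad \E|(v,Y)|^8\le\frac{\delta^2}N\|v\|^8,\\
&(ii)\quad \E|(HY,Y)|^2\le\frac\delta N(\rank H)^2\|H\|^2,\\
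&(iii)\quad \E|(HY,Y)|^2\le\frac{\|H\|_2^2}N,\qquad \V(HY,Y)\le\frac2{2+\min n_i}\,\frac{\|H\|_2^2}N,\\
&(iv)\quad \|J\|_8^8\le(3/4)^k\kappa .
\end{align*}
\end{lem}

\begin{proof}
The first identity follows from $\E YY^\top=I/N$. Let $\y\sim U(S^{n-1})$ and let $B\ge0$ be real symmetric. Diagonalizing $B$ and using Minkowski's inequality, we get $\E(B\y,\y)^p\le(\Tr B)^p\,\E y_1^{2p}$. The squared norm of the contraction of a tensor $v$ with $\y$ in one index is such a form, with $\Tr B=\|v\|^2$. Contracting the indices one after another gives
$$\E|(v,Y)|^{2p}\le\|v\|^{2p}\prod_i\E\big(y_1^{(i)}\big)^{2p}.$$
Now $\E y_1^4=\frac3{n(n+2)}$ and $\E y_1^8/\E y_1^4=\frac{35}{(n+4)(n+6)}\le\frac3{n+2}$. This proves (i). Part (ii) follows from the singular value decomposition and the Cauchy--Schwarz inequality.

The map $J$ is the tensor product of the corresponding maps $J_i$ for the factors. We have
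\begin{equation}\label{sphere4}
\E y_iy_jy_py_q=\frac{\delta_{ij}\delta_{pq}+\delta_{ip}\delta_{jq}+\delta_{iq}\delta_{jp}}{n(n+2)} .
\end{equation}
Hence $J_i^*J_i$ has eigenvalue $1$ on the identity matrix, $2/(n_i+2)$ on the traceless symmetric matrices, which form a space of dimension $(n_i-1)(n_i+2)/2$, and $0$ on the antisymmetric matrices. This gives (iii). With $x_i=2(n_i-1)/(n_i+2)\ge1/2$ we have $\kappa=\prod(1+x_i)$, and
$$\Tr(J^*J)^4=\prod_i\Big(1+\frac{4x_i}{(n_i+2)^2}\Big)\le\prod_i\Big(1+\frac{x_i}4\Big)\le\prod_i\frac34(1+x_i).\qedhere$$
\end{proof}

Let $\E_\al$ be the expectation over $Y_\al$, $D_\al=1-\E_\al$ and $\E_{>\al}=\prod_{\nu>\al}\E_\nu$. A square integrable $F=F(Y_1,\dots,Y_m)$ is the orthogonal sum of its Hoeffding components $F_S=\prod_{\nu\in S}D_\nu\prod_{\nu\notin S}\E_\nu F$. This implies the Efron--Stein inequality
\begin{equation}\label{ES}
\V F\le\sum_\al\E|F-F_\al'|^2\qquad\text{whenever $F'_\al$ does not depend on $Y_\al$.}
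\end{equation}
The group $\mathcal O$ of matrices $O_1\otimes\dots\otimes O_k$ with orthogonal $O_i$ preserves the law of $Y$ and is transitive on its support. If $F$ depends only on the spectrum of $M$, then $\E(F|Y_\al)$ is $\mathcal O$-invariant, hence constant. So $F_S=0$ for $|S|=1$. Grouping the other nonempty sets $S$ by their two largest elements, we obtain for such $F$
\begin{equation}\label{Hoef}
F^\circ=\sum_{\beta<\al}P_{\al\beta}F,\qquad P_{\al\beta}=D_\al D_\beta\prod_{\nu>\beta,\ \nu\ne\al}\E_\nu .
\end{equation}
The $P_{\al\beta}$ are orthogonal projections in $L^2$ with mutually orthogonal ranges.

Put
$$G=(M-z)^{-1},\qquad f_N=N^{-1}\E\gamma,\qquad L=\Tr\log(M-z),$$
so that $\gamma=-L'$. The matrix $\E G$ commutes with $\mathcal O$, and $\mathcal O$ spans the full matrix algebra. Therefore
\begin{equation}\label{EG}
\E G=f_NI .
\end{equation}
Upper indices $\al$ or $\al\beta$ mean that the corresponding terms of (\ref{M}) are deleted. Let
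$$q_\al=(G^\al Y_\al,Y_\al),\qquad A_\al=1+\tau_\al q_\al,\qquad A_\al^\beta=1+\tau_\al(G^{\al\beta}Y_\al,Y_\al).$$
The rank one perturbation formula reads
\begin{equation}\label{rank1}
G-G^\al=-\frac{\tau_\al}{A_\al}G^\al Y_\al Y_\al^\top G^\al,\qquad GY_\al=\frac{G^\al Y_\al}{A_\al},\qquad \frac1{A_\al}=1-\tau_\al(GY_\al,Y_\al).
\end{equation}
In particular $G-G^\al$ has rank at most one and norm at most $2/\eta$, and $f_N-f_N^\al=O(1/N)$. Also
\begin{equation}\label{Abd}
|A_\al|^{\pm1},\ |A_\al^\beta|^{\pm1}\le1+|\tau_\al|/\eta .
\end{equation}

We have $L-L^\al=\log A_\al$, since both sides are analytic, have the same exponential, and vanish as $z\to\pm i\infty$. If $\tau_\al\ne0$, the numbers $A_\al$, $\E A_\al$ and $A_\al^\beta$ lie in the same open half-plane, upper or lower. So the logarithm of a ratio of two of them is the difference of their logarithms. Together with (\ref{rank1}) this gives
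\begin{align}
L-L^\al&=\log\E A_\al+\log(1+x_\al),& x_\al&=\frac{\tau_\al\,q_\al^\circ}{1+\tau_\al f_N^\al},\label{diff1}\\
L-L^\al-L^\beta+L^{\al\beta}&=\log\frac{A_\al}{A_\al^\beta}=\log(1-\rho_{\al\beta}),& \rho_{\al\beta}&=\frac{\tau_\al\tau_\beta(G^{\al\beta}Y_\al,Y_\beta)^2}{A_\al^\beta A_\beta^\al}.\label{diff2}
\end{align}
We will use the elementary bound $|\arg(1+x)|\le\pi|x|$. We will also use that $|\log(1+x)-x|\lesssim|x|^2$ when $|1+x|$ is bounded above and away from zero.

Finally, put
$$t_\al=\frac{\tau_\al}{1+\tau_\al f},\qquad b_\al=ft_\al .$$
Both are bounded on $K$, because $|\tau/(1+\tau f)|\le1/|\Im f|$ for real $\tau$. A tilde marks the objects of the model with the same vectors and the truncated weights $\tilde\tau_\al=\max(-T,\min(\tau_\al,T))$. Condition A is assumed in the rest of this section. All lemmas apply equally to $M^\al$ and $M^{\al\beta}$, which arise by setting one or two weights to zero.

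\begin{lem}\label{l:lln}
For arbitrary weights,
\begin{equation}\label{q2}
|\Im f_N|\gtrsim1,\qquad \E|q_\al^\circ|^2\lesssim\delta,\qquad \E|x_\al|^2\lesssim\delta .
\end{equation}
The same constants work if some of the $|\tau_\nu|$ are decreased. Moreover, $f_N\to f$ as $N\to\infty$ and $\tilde f\to f$ as $T\to\infty$, locally uniformly.
\end{lem}

\begin{proof}
The terms of (\ref{M}) with $|\tau_\al|\le T$ form a matrix of trace norm at most $mT$. The others form a matrix of rank at most $m\sigma_m(|\tau|>T)$. So the proportion of eigenvalues outside $[-T^2,T^2]$ is at most $\frac mN\big(T^{-1}+2\sigma_m(|\tau|>T)\big)$. Hence the spectral measures are tight, uniformly under decreasing the $|\tau_\nu|$, and $|\Im f_N|\gtrsim1$.

Apply (\ref{EG}) and (\ref{ES}) conditionally on $Y$, and then integrate over $Y$ using Lemma \ref{l:mom} (ii):
$$\E|(GY,Y)-f_N|^2\le\sum_\nu\E|((G-G^\nu)Y,Y)|^2\le\frac{4m\delta}{N\eta^2}.$$
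For $M^\al$ this is the second bound in (\ref{q2}). The third follows from the first two.

By (\ref{rank1}), $1+zf_N=N^{-1}\sum_\al\E(1-A_\al^{-1})$. For bounded weights, (\ref{Abd}) and (\ref{q2}) allow us to replace $A_\al$ by $1+\tau_\al f_N$ with error $o(1)$. So every limit point of $f_N$ solves (\ref{MP}), and $f_N\to f$. In general, $|f_N-\tilde f_N|\lesssim\sigma_m(|\tau|>T)$ by the rank bound. As $T\to\infty$, the measures corresponding to $\tilde f$ are tight, and every limit point of $\tilde f$ solves (\ref{MP}) by dominated convergence. Hence $\tilde f\to f$, and then $f_N\to f$.
\end{proof}

The second part of the next lemma is the main estimate for growing $k$.

\begin{lem}\label{l:four}
Let $|\tau_\al|\le T$ for all $\al$. Then
$$(i)\quad\E|q_\al^\circ|^4\lesssim\delta^2,\qquad\qquad(ii)\quad\E|((G-f_N)Y,Y')|^4\lesssim\big(\delta+(3/4)^k\big)\frac\delta N .$$
\end{lem}

\begin{proof}
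Fix real unit vectors $x,x'$. By (\ref{EG}), $((G-f_N)x,x')$ is the sum of the martingale differences $d_\nu=\E_{>\nu}D_\nu((G-G^\nu)x,x')$. By (\ref{rank1}) and (\ref{Abd}),
$$\E_\nu|d_\nu|^2\lesssim\E_{>\nu}h_\nu(x,x'),\qquad h_\nu(x,x'):=\E_\nu|(G^\nu x,Y_\nu)|^2|(G^\nu x',Y_\nu)|^2 .$$
Rosenthal's inequality \cite[Theorem 2.12]{HH:80} states that $\E|\sum d_\nu|^4\lesssim\E(\sum\E_\nu|d_\nu|^2)^2+\sum\E|d_\nu|^4$. With Jensen's inequality it gives
\begin{equation}\label{Ros}
\E|((G-f_N)x,x')|^4\lesssim m\sum_\nu\E h_\nu(x,x')^2+\sum_\nu\E|(G^\nu x,Y_\nu)|^4|(G^\nu x',Y_\nu)|^4 .
\end{equation}
By Lemma \ref{l:mom} (i), $h_\nu\lesssim\delta/N$, and each term of the last sum is $\lesssim\delta^2/N$. So the right side is $\lesssim\delta^2$. Applying this to $M^\al$ with $x=x'=Y_\al$ proves (i).

For (ii), put $x=Y$, $x'=Y'$ in (\ref{Ros}) and integrate over these vectors first. The last sum is then $\lesssim m(\delta/N)^2\lesssim\delta^2/N$. For the first sum, let $\mathcal K$ be the integral operator, with respect to the law of $Y$, with the symmetric kernel $N|(G^\nu x,x')|^2$. Then $N^2h_\nu$ is the kernel of $\mathcal K^2$. Since $J^*\psi=\sqrt N\,\E\,\psi(Y)YY^\top$, we have $\mathcal K=J\,\mathcal U J^*$, where $\mathcal UH=G^\nu H\overline{G^\nu}$ and $\|\mathcal U\|\le\eta^{-2}$. H\"older's inequality for Schatten norms and Lemma \ref{l:mom} (iv) give
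$$\E_{Y,Y'}h_\nu(Y,Y')^2=N^{-4}\|\mathcal K\|_4^4\le N^{-4}\eta^{-8}\|J\|_8^8\lesssim N^{-4}(3/4)^k\kappa .$$
Multiplication by $m^2$ completes the proof.
\end{proof}

We can now linearize (\ref{Hoef}) for $F=L$.

\begin{lem}\label{l:exp}
Let $|\tau_\al|\le T$ for all $\al$. Then $\V L\lesssim\kappa$ and, with the error measured in $L^2$,
\begin{equation}\label{exp}
L^\circ=-\sum_{\beta<\al}t_\al t_\beta\,P_{\al\beta}(G^{\al\beta}Y_\al,Y_\beta)^2+o(\sqrt\kappa).
\end{equation}
\end{lem}

\begin{proof}
Write $g=(G^{\al\beta}Y_\al,Y_\beta)$. By (\ref{diff2}), $P_{\al\beta}L=P_{\al\beta}\log(1-\rho_{\al\beta})$. By (\ref{Abd}),
$$|\log(1-\rho_{\al\beta})+t_\al t_\beta g^2|\lesssim|g|^4+|g|^2\,|(G^{\al\beta}Y_\al,Y_\al)-f|+|g|^2\,|(G^{\al\beta}Y_\beta,Y_\beta)-f| .$$
The first term has second moment $\lesssim\delta^2/N$. In the second term we integrate over $Y_\beta$ first, and in the third over $Y_\al$ first. By Lemmas \ref{l:mom} (i) and \ref{l:lln}, both have second moment $o(\delta/N)$. Since $m^2\delta/N\lesssim\kappa$, orthogonality in (\ref{Hoef}) gives (\ref{exp}). The variance bound follows from $\E|g|^4\lesssim\delta/N$.
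\end{proof}

The next lemma will remove the bound on the weights.

\begin{lem}\label{l:trunc}
For arbitrary weights, $\displaystyle\lim_{T\to\infty}\limsup_{N\to\infty}\ \sup_{z\in K}\ \kappa^{-1}\V(\gamma-\tilde\gamma)=0$.
\end{lem}

\begin{proof}
In this proof the constants in $\lesssim$ do not depend on $T$. Let $\mathcal B=\{\nu:|\tau_\nu|>T\}$ and $p=|\mathcal B|/N$. The matrix $\Delta_\nu=(G-G^\nu)-(\tilde G-\tilde G^\nu)$ has rank at most two and norm $\lesssim1$.

Let $\nu\notin\mathcal B$ and $\tau_\nu\ne0$. With $v=G^\nu Y_\nu$ and $\tilde v=\tilde G^\nu Y_\nu$,
$$\Delta_\nu=\frac{\tilde v\tilde v^\top}{\tau_\nu^{-1}+\tilde q_\nu}-\frac{vv^\top}{\tau_\nu^{-1}+q_\nu},\qquad|q_\nu-\tilde q_\nu|\le\|v-\tilde v\| .$$
By (\ref{q2}), outside an event of probability $\lesssim\delta$ we have $|\Im q_\nu|,|\Im\tilde q_\nu|\gtrsim1$, and then $\|\Delta_\nu\|\lesssim\|v-\tilde v\|$. Since $\rank(G^\nu-\tilde G^\nu)\le pN$, we have $\E\|v-\tilde v\|^2=N^{-1}\E\|G^\nu-\tilde G^\nu\|_2^2\lesssim p$. Thus $\E\|\Delta_\nu\|^2\lesssim p+\delta$. As in the proof of Lemma \ref{l:lln}, it follows that
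$$\V((G-\tilde G)Y,Y)\lesssim\frac\delta N\sum_{\nu=1}^m\E\|\Delta_\nu\|^2\lesssim\delta(p+\delta).$$
Apply this to $M^\al$ and use $|f_N^\al-\tilde f_N^\al|\lesssim p$. We get $\E|x_\al-\tilde x_\al|^2\lesssim\delta(p+\delta)$ for $\al\notin\mathcal B$.

Considering the cases $|x|\le3/4$ and $|x|>3/4$ separately, we see that
$$|\arg(1+x)-\arg(1+\tilde x)|\lesssim|x-\tilde x|+\mathbf 1\{|\tilde x|>1/2\}.$$
By Lemma \ref{l:four} (i), the event $|\tilde x_\al|>1/2$ has probability at most $C_T\delta^2$. We use these bounds for $\al\notin\mathcal B$. For $\al\in\mathcal B$ we use $|\arg(1+x)|\le\pi|x|$ and (\ref{q2}). Then (\ref{ES}) and (\ref{diff1}) give
$$\V\Im(L-\tilde L)\le\sum_\al\E|\arg(1+x_\al)-\arg(1+\tilde x_\al)|^2\lesssim\kappa(p+C_T\delta).$$
For an analytic function $h$ and small $\varrho$ we have $h'(z)=\frac i{\pi\varrho}\int_0^{2\pi}\Im h(z+\varrho e^{i\theta})e^{-i\theta}d\theta$. So the last bound, used on a neighbourhood of $K$, holds for $\V(\gamma-\tilde\gamma)$ as well. Finally, $\limsup_N p\le c\,\sigma(|\tau|\ge T)$ and $\delta\to0$.
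\end{proof}

In the remainder of this section the weights are bounded and we are in the setting of Theorem \ref{main} (ii). In particular $\delta\lesssim1/N$. Put
\begin{equation}\label{uw}
\ell=k-r,\qquad d=n_1\cdots n_r,\qquad\varepsilon=\frac2{2+\min_{i>r}n_i},\qquad Y=u\otimes w,
\end{equation}
where $u\in\R^d$ is the product of the first $r$ factors and $w\in\R^{N/d}$ is the product of the others. If $r=0$, then $d=1$ and $u=1$. Likewise $Y'=u'\otimes w'$ and $Y_\al=u_\al\otimes w_\al$.

By the proof of Lemma \ref{l:mom}, the $\lambda_j$ are the nonzero eigenvalues of the operator $J^*J$ associated with $u$. Choose real symmetric eigenvectors $\Omega_j$ with $\Omega_0=I$ and $\Tr\Omega_i\Omega_j=d\,\delta_{ij}$. Put $e_j(u)=(\Omega_ju,u)$ and $U_j=\Omega_j\otimes I$. The matrix $uu^\top$ is a tensor product of symmetric matrices, so it lies in the span of the $\Omega_j$. Hence
\begin{equation}\label{ej}
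e_0=1,\qquad\E e_i(u)e_j(u)=\lambda_j\delta_{ij},\qquad d\,uu^\top=\sum_je_j(u)\Omega_j .
\end{equation}
If $H$ is independent of $Y$ and $\|H\|\lesssim1$, then (\ref{ej}) and Lemma \ref{l:mom} (iii), applied to $w$, give
\begin{equation}\label{HYY}
(HY,Y)=\sum_ie_i(u)\,N^{-1}\Tr HU_i+O(\sqrt\varepsilon)\qquad\text{in }L^2 .
\end{equation}

For $S\subset\{1,\dots,m\}$, let $M_1,M_2$ be two copies of $M$ which share the vectors with indices in $S$ and are otherwise independent. For $i=1,2$ put $G_i=(M_i-z_i)^{-1}$, $f_i=f(z_i)$ and
$$\xi_i=\frac{\sqrt N}{f_i}(G_iY,Y'),\qquad a_S=\frac1N\sum_{\nu\in S}b_\nu(z_1)b_\nu(z_2),\qquad\Pi_x(u,u')=\sum_{j\ge0}\frac{e_j(u)e_j(u')}{1-\lambda_jx}.$$
By the Cauchy--Schwarz inequality and (\ref{a<1}), for large $N$ all the numbers $a_S$ lie in a fixed disc of radius less than one centered at zero. Note that $\Pi_0=d\,(u,u')^2$.

\begin{lem}\label{l:two}
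Uniformly in $S$, with errors measured in $L^2$,
\begin{align*}
&(i)\quad\E_{w'}\xi_1\xi_2=\Pi_{a_S}+o(1),\qquad\E_{w'}\xi_i^2=\Pi_{a(z_i,z_i)}+o(1),\\
&(ii)\quad\E_{w'}\xi_1^2\xi_2^2=\Pi_{a(z_1,z_1)}\Pi_{a(z_2,z_2)}+2\Pi_{a_S}^2+(3^\ell-3)\Pi_0^2+o(1).
\end{align*}
\end{lem}

\begin{proof}
Both sides of these relations are bounded, so it suffices to prove them in probability.

(i) Let $g_{ij}=N^{-1}\E\Tr G_1U_jG_2U_i$. Deleting one vector changes $N^{-1}\Tr G_1U_jG_2U_i$ and $N^{-1}\Tr G_2U_iU_l$ by $O(1/N)$. By (\ref{ES}), these traces have variance $O(1/N)$. Hence (\ref{HYY}) and (\ref{EG}) give
\begin{equation}\label{forms}
(G_1U_jG_2Y,Y)=\sum_le_l(u)g_{lj}+o(1),\qquad(G_2U_iY,Y)=f_2e_i(u)+o(1).
\end{equation}
Denote the vectors of $M_1$ by $Y_\nu$. The identity $z_1G_1=-I+M_1G_1$, (\ref{rank1}) and Lemma \ref{l:lln} yield
$$z_1g_{ij}=-f_2\delta_{ij}+\frac1N\sum_\nu t_\nu(z_1)\,\E(G_1^\nu U_jG_2U_iY_\nu,Y_\nu)+o(1).$$
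If $\nu\notin S$, then $G_2$ is independent of $Y_\nu$ and the expectation is $g_{ij}+o(1)$. If $\nu\in S$, we apply (\ref{rank1}) to $G_2$. By (\ref{forms}) and (\ref{ej}), the expectation is then, up to $o(1)$,
$$g_{ij}-t_\nu(z_2)\,\E(G_1^\nu U_jG_2^\nu Y_\nu,Y_\nu)(G_2^\nu U_iY_\nu,Y_\nu)=g_{ij}-t_\nu(z_2)f_2\lambda_ig_{ij}+o(1).$$
By (\ref{MP}), $z_1-N^{-1}\sum_\nu t_\nu(z_1)\to-1/f_1$. We conclude that
$$(1-\lambda_ia_S)\,g_{ij}=f_1f_2\delta_{ij}+o(1).$$
By (\ref{ej}), $f_1f_2\,\E_{w'}\xi_1\xi_2=\sum_je_j(u')(G_1U_jG_2Y,Y)$, so the first claim follows from (\ref{forms}). The second claim is the case $S=\{1,\dots,m\}$, $z_1=z_2$.

(ii) We have $\xi_i=\sqrt{N/d}\,(v_i,w')$, where the vectors $v_i=\sqrt d\,f_i^{-1}(u'^\top\otimes I)G_iY$ are bounded. By (\ref{sphere4}), for any $h_1,\dots,h_4\in\C^{N/d}$,
\begin{equation}\label{Wick}
(N/d)^2\,\E_{w'}\prod_{s=1}^4(h_s,w')=\prod_{i>r}\frac{n_i}{n_i+2}\ \sum_\pi\langle h_1,h_2,h_3,h_4\rangle_\pi .
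\end{equation}
Here $\pi$ assigns to each of the $\ell$ tensor indices one of the three pairings of $\{1,2,3,4\}$, and $\langle\cdot\rangle_\pi$ is the corresponding full contraction. Take $(h_1,\dots,h_4)=(v_1,v_1,v_2,v_2)$. The product over $i>r$ tends to one. The three constant assignments contribute $\E_{w'}\xi_1^2\,\E_{w'}\xi_2^2+2(\E_{w'}\xi_1\xi_2)^2$. In view of (i), it remains to show that each of the other $3^\ell-3$ assignments contributes $\Pi_0^2+o(1)$.

Fix a nonconstant $\pi$ and a pairing $\{s_1,s_2\},\{s_3,s_4\}$ which it uses. Let $\mathcal I$ be the set of indices carrying this pairing; it is nonempty and proper. View a tensor $h$ as a $p\times q$ matrix $[h]$, whose rows correspond to the indices in $\mathcal I$. Then $pq=N/d$ and $p,q\to\infty$. Summation over the indices in $\mathcal I$ produces the arrays $[h_{s_1}]^\top[h_{s_2}]$ and $[h_{s_3}]^\top[h_{s_4}]$. Every remaining contraction joins an index of the first array to an index of the second. By the Cauchy--Schwarz inequality, for each $s$,
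\begin{equation}\label{flat}
|\langle h_1,\dots,h_4\rangle_\pi|\le\big\|[h_{s_1}]^\top[h_{s_2}]\big\|_2\,\big\|[h_{s_3}]^\top[h_{s_4}]\big\|_2\le\big\|[h_s]\big\|\prod_{s'\ne s}\|h_{s'}\| ,
\end{equation}
where $\|[h_s]\|$ is the operator norm. Let $v_0=\sqrt d\,(u,u')w$. As $w$ is a product of unit vectors, $\langle v_0,v_0,v_0,v_0\rangle_\pi=\Pi_0^2$. By (\ref{flat}) and multilinearity, it suffices to prove that $\|[v_i-v_0]\|\to0$ in probability. Since $f_N\to f$, this will follow from
\begin{equation}\label{V4}
\E\|W\|_4^4\lesssim\frac1p+\frac1q,\qquad W=[(u'^\top\otimes I)(G-f_N)Y].
\end{equation}

Condition on $Y$ and $u'$. By (\ref{EG}), $W_\nu=\E_{>\nu}W$ is a martingale with $W_0=0$, and $\|W_\nu\|_2\lesssim1$. Its increments are $Z_\nu=\E_{>\nu}D_\nu[(u'^\top\otimes I)(G-G^\nu)Y]$. By (\ref{rank1}) and Lemma \ref{l:mom} (i), for every $p\times q$ matrix $B$ not depending on $Y_\nu$,
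$$\E_\nu|\Tr B^\top Z_\nu|^2\lesssim N^{-2}\|B\|_2^2,\qquad\E\|Z_\nu\|_2^4\lesssim\E|(G^\nu Y,Y_\nu)|^4\lesssim N^{-2}.$$
Applying the first bound entry by entry, we get $\E_\nu\|W_{\nu-1}^*Z_\nu\|_2^2\lesssim q/N^2$ and $\E_\nu\|W_{\nu-1}Z_\nu^*\|_2^2\lesssim p/N^2$. Expansion of $\|(B+Z)(B+Z)^*\|_2^2$ gives
$$\|B+Z\|_4^4\le\|B\|_4^4+4\Re\Tr BB^*BZ^*+2\|B^*Z\|_2^2+8\|BZ^*\|_2^2+2\|Z\|_2^4 .$$
For $B=W_{\nu-1}$ and $Z=Z_\nu$ the linear term has mean zero. Summing over $\nu$, we obtain $\E\|W\|_4^4\lesssim m(p+q)/N^2$, which implies (\ref{V4}).
\end{proof}

\section{Proof of Theorem \ref{main}}

We first assume that $|\tau_\al|\le T$ and find the limit of $\kappa^{-1/2}L^\circ$. In case (i) we use the notation (\ref{uw}) with $r=0$. In both cases
\begin{equation}\label{epskappa}
\varepsilon/\kappa\to0,
\end{equation}
because $\kappa\to\infty$ in case (i) and $\varepsilon\to0$ in case (ii). Let $\E^w$, $\E^w_\al$ and $\E^w_{>\al}$ be the expectations over all $w_\nu$, over $w_\al$, and over the $w_\nu$ with $\nu>\al$, with $\mathbf u=(u_1,\dots,u_m)$ kept fixed. We split
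$$L^\circ=X+R,\qquad X=\E^wL^\circ,\qquad R=L-\E^wL .$$
If $r=0$, then $X=0$.

\medskip\noindent
\emph{Step 1. The covariance in case (i).} By Lemmas \ref{l:mom} (i), \ref{l:lln} and \ref{l:four} (ii), the difference
$$(G^{\al\beta}Y_\al,Y_\beta)^2-f^2(Y_\al,Y_\beta)^2=((G^{\al\beta}-f)Y_\al,Y_\beta)\,((G^{\al\beta}+f)Y_\al,Y_\beta)$$
has second moment $o(\delta/N)$. So by orthogonality (\ref{exp}) becomes
$$L^\circ=-\sum_{\beta<\al}b_\al b_\beta\big((Y_\al,Y_\beta)^2-N^{-1}\big)+o(\sqrt\kappa).$$
The variables $(Y_\al,Y_\beta)^2-N^{-1}$ are orthogonal and have variance $(\kappa-1)/N^2$. Hence
\begin{equation}\label{cov1}
\kappa^{-1}\E R(z_1)R(z_2)\to\tfrac12\,a(z_1,z_2)^2 .
\end{equation}

\medskip\noindent
\emph{Step 2. The limit of $X$ and the covariance of $R$ in case (ii).} Put
$$\theta_{\al\beta}(z)=\frac N{f^2}(G^{\al\beta}Y_\al,Y_\beta)^2-\Pi_{a(z,z)}(u_\al,u_\beta).$$
These variables are bounded in $L^2$. By Lemma \ref{l:two} (i) and symmetry, $\E_\al^w\theta_{\al\beta}$ and $\E_\beta^w\theta_{\al\beta}$ are $o(1)$ in $L^2$. Therefore so are $\E^w\theta_{\al\beta}$, $\E_\al\theta_{\al\beta}$ and $\E_\beta\theta_{\al\beta}$. The operator $\E^w$ commutes with every $P_{\al\beta}$. By (\ref{exp}) and orthogonality, we have in $L^2$
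\begin{align}
X&=-\frac1N\sum_{\beta<\al}b_\al b_\beta\sum_{j\ge1}\frac{e_j(u_\al)e_j(u_\beta)}{1-\lambda_ja(z,z)}+o(1),\label{X}\\
R&=-\frac1N\sum_{\beta<\al}b_\al b_\beta\,P_{\al\beta}\theta_{\al\beta}+o(1).\label{R}
\end{align}

Let $\zeta_{j,N}(z)=(N\lambda_j)^{-1/2}\sum_\al b_\al(z)e_j(u_\al)$, $j\ge1$. By (\ref{ej}) and the CLT for bounded independent summands, the joint finite-dimensional distributions of the $\zeta_{j,N}$ converge to those of the $\zeta_j$. Also $N^{-1}\sum_\al b_\al^2e_j(u_\al)^2\to\lambda_ja(z,z)$ in $L^2$. Thus (\ref{X}) gives, in the sense of finite-dimensional distributions,
\begin{equation}\label{Xlim}
X(z)\to-\frac12\sum_{j\ge1}\frac{\lambda_j(\zeta_j(z)^2-a(z,z))}{1-\lambda_ja(z,z)} .
\end{equation}

Next, $P_{\al\beta}\theta_{\al\beta}$ differs by $o(1)$ in $L^2$ from the conditional expectation of $\theta_{\al\beta}$ given $Y_1,\dots,Y_\beta,Y_\al$. The mean of a product of two such conditional expectations is computed with two copies of $M^{\al\beta}$ sharing the vectors with indices in $S=\{1,\dots,\beta-1\}$. So Lemma \ref{l:two} and (\ref{ej}) give
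\begin{align*}
\E\,P_{\al\beta}\theta_{\al\beta}(z_1)\,P_{\al\beta}\theta_{\al\beta}(z_2)&=\E\big(2\Pi_{a_S}^2+(3^\ell-3)\Pi_0^2\big)+o(1)\\
&=\sum_{j\ge0}\lambda_j^2\Big(\frac2{(1-\lambda_ja_S)^2}+3^\ell-3\Big)+o(1)=\Phi''(a_S)+o(1).
\end{align*}
Write $s_\beta=a_{\{1,\dots,\beta\}}$ and $s_0=0$. By (\ref{R}),
$$\E R(z_1)R(z_2)=\sum_{\beta=1}^m(s_\beta-s_{\beta-1})(s_m-s_\beta)\Phi''(s_{\beta-1})+o(1).$$
The polygonal path $s_0,s_1,\dots,s_m$ has steps $O(1/N)$ and stays in a fixed disc of radius less than one centered at zero. So the sum equals $\int_0^{s_m}(s_m-s)\Phi''(s)\,ds+O(1/N)$. Since $\Phi(0)=\Phi'(0)=0$ and $s_m\to a(z_1,z_2)$, we obtain
\begin{equation}\label{cov2}
\E R(z_1)R(z_2)\to\Phi(a(z_1,z_2)).
\end{equation}

\medskip\noindent
\emph{Step 3. Conditional normality of $R$.} This step covers both cases. Fix finitely many points $z_i$ and numbers $c_i\in\C$, on which the constants may now depend, and put $F=\Re\sum_ic_iR(z_i)$. By (\ref{cov1}) or (\ref{cov2}), $\kappa^{-1}\E F^2$ has a limit $V$. We claim that for every real $x$
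\begin{equation}\label{cond}
\E\big(e^{ixF/\sqrt\kappa}\,\big|\,\mathbf u\big)\to e^{-x^2V/2}\qquad\text{in probability.}
\end{equation}

By (\ref{diff1}), $R$ is the sum of the martingale differences $\E^w_{>\al}(1-\E_\al^w)\log(1+x_\al)$. By (\ref{Abd}) and Lemmas \ref{l:lln} and \ref{l:four} (i), $\E|\log(1+x_\al)-t_\al q_\al^\circ|^2=o(\delta)$. Hence $F=\sum_\al\mu_\al+o(\sqrt\kappa)$ in $L^2$, where
$$\mu_\al=(1-\E_\al^w)(H_\al Y_\al,Y_\al),\qquad H_\al=\E^w_{>\al}\Re\sum_ic_it_\al(z_i)G^\al(z_i),$$
and the real part is taken entrywise. Lemma \ref{l:four} (i) gives $\E\mu_\al^4\lesssim\delta^2$, so
\begin{equation}\label{Lyap}
\kappa^{-2}\sum_\al\E\mu_\al^4\lesssim1/N .
\end{equation}

The conditional variance of $\mu_\al$ given $\mathbf u,w_1,\dots,w_{\al-1}$ is $Q_{u_\al}(H_\al)$, where
$$Q_u(H)=\V_w\big(H(u\otimes w),u\otimes w\big).$$
The matrix $H_\al$ is independent of $u_\al$, and its law is invariant under conjugation by $\mathcal O$. So $\E Q_u(H_\al)$ is the same for all $u$ in the support of $u_\al$, and it equals $\E\mu_\al^2\lesssim\delta$.

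Fix such a $u$ and write $Q=Q_u$. Let $Q(\cdot,\cdot)$ be the associated bilinear form on real matrices. We estimate $\V Q(H_\al)$ by (\ref{ES}). For $\beta\ne\al$ define $H_\al^\beta$ like $H_\al$, with $G^{\al\beta}$ in place of $G^\al$, and put $\Delta=H_\al-H_\al^\beta$. Then $H_\al^\beta$ does not depend on $Y_\beta$, we again have $\E Q(H_\al^\beta)\lesssim\delta$, and
$$Q(H_\al)-Q(H_\al^\beta)=2Q(H_\al^\beta,\Delta)+Q(\Delta).$$
The matrix $\Delta$ is an average of matrices of bounded rank and norm. By convexity and Lemma \ref{l:mom} (ii) for $w$, we get $Q(\Delta)\lesssim\delta/N$.

For the cross term, Lemma \ref{l:mom} (iii) for $w$ shows that for every real matrix $H$
$$Q(H_\al^\beta,H)^2\le Q(H_\al^\beta)Q(H)\lesssim\varepsilon N^{-1}Q(H_\al^\beta)\|H\|_2^2 .$$
So $Q(H_\al^\beta,H)=\Tr BH$ for a real matrix $B$ with $\|B\|_2^2\lesssim\varepsilon N^{-1}Q(H_\al^\beta)$. Being a function of $H_\al^\beta$, the matrix $B$ depends neither on $Y_\beta$ nor on the $w_\nu$ with $\nu>\al$. Jensen's inequality, (\ref{rank1}) and Lemma \ref{l:mom} (iii) for $Y_\beta$ now give
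$$\E(\Tr B\Delta)^2\lesssim\sum_i\E\big|(G^{\al\beta}(z_i)BG^{\al\beta}(z_i)Y_\beta,Y_\beta)\big|^2\lesssim\frac{\E\|B\|_2^2}N\lesssim\frac{\varepsilon\delta}{N^2}.$$
Summing over $\beta$ and using (\ref{epskappa}), we obtain, uniformly in $u$,
$$\V Q_u(H_\al)\lesssim\frac{\varepsilon\delta}N+\frac{\delta^2}N=\delta^2\Big(\frac\varepsilon\kappa+\frac1N\Big)=o(\delta^2).$$
Since $m\delta\lesssim\kappa$, it follows that
\begin{equation}\label{bracket}
\kappa^{-1}\sum_\al Q_{u_\al}(H_\al)\to V\qquad\text{in }L^2 .
\end{equation}

We use the martingale CLT in the following form \cite[Corollary 3.1]{HH:80}. If the sum of the conditional variances of a martingale difference array tends in probability to a constant $V$, and the sum of the fourth moments tends to zero, then the row sums converge in law to $\mathcal N(0,V)$. By (\ref{Lyap}), (\ref{bracket}) and Markov's inequality, there are sets of values of $\mathbf u$, of probability tending to one, on which both hypotheses hold uniformly for the conditional laws. This proves (\ref{cond}).

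\medskip\noindent
\emph{Step 4. Proof of (i) and (ii).} The function $X$ depends only on $\mathbf u$. So (\ref{cond}) shows that $\kappa^{-1/2}R$ is asymptotically Gaussian and asymptotically independent of $X$. Together with (\ref{cov1}), (\ref{Xlim}) and (\ref{cov2}), this identifies the finite-dimensional limits of $\kappa^{-1/2}L^\circ$; note that $\kappa$ converges in case (ii). By Lemma \ref{l:exp}, $\kappa^{-1}\E|L^\circ|^2$ is locally uniformly bounded. Cauchy's formula and Montel's theorem then give tightness in the space of analytic functions. Differentiation is continuous in this space and $\gamma=-L'$. This proves (i) and (ii) for bounded weights.

For arbitrary weights, apply this result to the truncated model. By Lemma \ref{l:lln} and dominated convergence, $\tilde a\to a$ locally uniformly as $T\to\infty$, and hence so do the derivatives. The finite-dimensional distributions of the limits in (i) and (ii) depend continuously on these quantities. By Lemma \ref{l:trunc} we may let first $N\to\infty$ and then $T\to\infty$, which gives convergence of the finite-dimensional distributions. The same lemma shows that $\kappa^{-1}\V\gamma$ is locally uniformly bounded, and tightness follows as before.

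\medskip\noindent
\emph{Step 5. Proof of (iii).} Every subsequence has a further subsequence covered by (i) or (ii), so we have tightness. Case (ii) with $r\ge1$ occurs along some subsequence exactly when $k+\min n_i\not\to\infty$.

Differentiating (\ref{MP}) shows that $f'(z)\ne0$. So for $\tau\ne0$ the function $\tau f/(1+\tau f)$ and its derivative do not vanish at $z$. Since $\sigma\ne\delta_0$, a Gaussian function $\zeta$ with covariance $a$ satisfies $\E|\zeta(z)|^2>0$ and $\E|\zeta'(z)|^2>0$. At $(z_1,z_2)=(z,\bar z)$ we therefore have, for $p\ge2$,
$$\partial_{z_1}\partial_{z_2}a^p=p(p-1)a^{p-2}|\partial_{z_1}a|^2+p\,a^{p-1}\partial_{z_1}\partial_{z_2}a>0 .$$
The Taylor coefficients of $\Phi$ of order $p\ge2$ are positive. Hence the Gaussian part of the limit is never constant.

Let $r\ge1$. The summands in (\ref{limit}) are independent. Up to an additive constant and a nonzero factor, the first of them is
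$$\zeta_1\cdot\big(2(1-\lambda_1h)\zeta_1'+\lambda_1h'\zeta_1\big),\qquad h(z)=a(z,z).$$
This product of two linear forms in a Gaussian vector is constant only if the second form vanishes. Suppose that it does. Multiplying it by $\zeta_1$ and using $\E\zeta_1^2=h$ and $2\E\zeta_1\zeta_1'=h'$, we get $h'(z)=0$. Then $\zeta_1'(z)=0$, a contradiction. So the real or the imaginary part of the second term of (\ref{limit}) is a nonzero centered real quadratic form in Gaussian variables. Such a form has positive fourth cumulant, and adding an independent Gaussian variable does not change this cumulant. Thus the limit is not Gaussian. \qed

\section{Proof of Theorem \ref{test}}

(i) Let $F=\Tr\varphi(M)$. By (\ref{Hoef}),
\begin{equation}\label{ES2}
\V F\le\sum_{\beta<\al}\E|F-F^\al-F^\beta+F^{\al\beta}|^2 .
\end{equation}
Fix $\beta<\al$. Let $\mathcal N(x)$ be the number of eigenvalues of $M$ in $(-\infty,x]$, and put $\psi=\mathcal N-\mathcal N^\al-\mathcal N^\beta+\mathcal N^{\al\beta}$. This function is bounded and has compact support, and
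\begin{equation}\label{parts}
F-F^\al-F^\beta+F^{\al\beta}=-\int\varphi'(x)\psi(x)\,dx .
\end{equation}
Let $\psi_\eta$ be the convolution of $\psi$ with the Poisson kernel $\eta/(\pi(x^2+\eta^2))$, and let $z=x+i\eta$. The same integration by parts in (\ref{diff2}) gives $\pi\psi_\eta(x)=-\arg(1-\rho_{\al\beta}(z))$. Hence, by (\ref{rank1}),
\begin{align*}
\psi_\eta(x)^2\le|\rho_{\al\beta}|^2&\le\frac{\tau_\al^2\tau_\beta^2}2|(G^{\al\beta}Y_\al,Y_\beta)|^4\big(|A_\al^\beta|^{-4}+|A_\beta^\al|^{-4}\big)\\
&=\frac{\tau_\al^2\tau_\beta^2}2\big(|(G^\beta Y_\al,Y_\beta)|^4+|(G^\al Y_\beta,Y_\al)|^4\big).
\end{align*}
By Lemma \ref{l:mom} (i), $\E_\beta|(G^\beta Y_\al,Y_\beta)|^4\le\kappa N^{-2}\eta^{-2}\|G^\beta Y_\al\|^2$. By the spectral theorem, $\int\|G^\beta Y_\al\|^2dx=\pi/\eta$. The other term is symmetric. So Plancherel's theorem gives, with an absolute constant $C$,
$$\E\int e^{-2\eta|t|}|\widehat\psi(t)|^2dt\le C\tau_\al^2\tau_\beta^2\,\kappa N^{-2}\eta^{-3}.$$
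Multiply by $\eta^{2s-3}$ and integrate over $0<\eta<1$. The integral on the right converges because $s>5/2$. On the left, $\int_0^1\eta^{2s-3}e^{-2\eta|t|}d\eta\ge c_s(1+|t|)^{2-2s}$ with $c_s>0$. Thus
$$\E\int(1+|t|)^{2-2s}|\widehat\psi(t)|^2dt\le C_s\tau_\al^2\tau_\beta^2\,\kappa N^{-2}.$$
By the Cauchy--Schwarz inequality in the Fourier variable, the second moment of (\ref{parts}) is at most $C_s\tau_\al^2\tau_\beta^2\kappa N^{-2}\|\varphi\|_{\Hs}^2$. Substituting this in (\ref{ES2}) proves (i).

(ii) Let $\mathcal R$ be the linear span of the functions $(\,\cdot-z)^{-1}$, $z\notin\R$. It contains all translates of a Poisson kernel, whose Fourier transform has no zeros. So $\mathcal R$ is dense in $\Hs$. For $\varphi\in\mathcal R$ the convergence is contained in Theorem \ref{main}. Part (i) and Fatou's lemma give $\E|\Gamma[\varphi]|^2\le C\|\varphi\|_{\Hs}^2$ on $\mathcal R$, so the extension exists and is unique. For general $\varphi$, approximate it by elements of $\mathcal R$. By (i), the resulting error in $\kappa^{-1/2}(\Tr\varphi(M))^\circ$ is small in $L^2$, uniformly in $N$.

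(iii) For $\sigma=\delta_1$ put $\omega=-\sqrt c\,f/(1+f)$. Then $a(z_1,z_2)=\omega(z_1)\omega(z_2)$ and $|\omega|<1$, and (\ref{MP}) reads $z=1+c+\sqrt c\,(\omega+\omega^{-1})$. Therefore
$$1+c+2\sqrt c\cos\theta-z=-\frac{\sqrt c}\omega(1-\omega e^{i\theta})(1-\omega e^{-i\theta}).$$
Taking the logarithmic derivative in $z$, we see that the function $(\,\cdot-z)^{-1}$ has coefficients $\varphi_p(z)=\frac2p\frac d{dz}\omega^p$ for $p\ge1$. Hence
$$\partial_{z_1}\partial_{z_2}a(z_1,z_2)^p=\frac{p^2}4\,\varphi_p(z_1)\varphi_p(z_2).$$
For $r=0$ we have $\Phi(x)=\sum_{p\ge2}2x^p/p+\frac{3^k-3}2x^2$. So Theorem \ref{main} gives both variance formulas for real $\varphi\in\mathcal R$. Both formulas are continuous on $\Hs$, since $\sum_pp^2\varphi_p^2\le C\sup|\varphi'|^2\le C'\|\varphi\|_{\Hs}^2$. An $L^2$ limit of centered Gaussian variables is centered Gaussian, so the claim holds for all real $\varphi\in\Hs$. \qed

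\end{document}
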